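# Sample Efficient Policy Optimization without Smoothness: The Minimax Rate in Accuracy and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The SRVR-PG algorithm of Xu, Gao and Gu finds a policy whose squared gradient mapping is at most $\epsilon$ from $O(\epsilon^{-3/2})$ trajectories. Its analysis needs bounds on the score, on the Hessian of the log-policy and on the variance of the importance weights. We remove all three bounds and lower the exponent for discounted problems with finitely many actions. For $A$ actions, discount factor $\gamma$ and $d$ parameters, put

$$\kappa=\min\Big\{\frac12,\ \frac{\log(1/\gamma)}{\log A}\Big\},\qquad \beta=\frac1{1+\kappa-2\kappa^2},\qquad N=\epsilon^{-(3/2-\kappa)}.$$

We prove that $\widetilde O(N^\beta\min\{d,N\}^{1-\beta})$ trajectories suffice for every Lipschitz policy class over a closed convex parameter set, differentiable or not. The bound is independent of the horizon and logarithmic in the number of states, and it is at most $\widetilde O(\epsilon^{-(3/2-\kappa)})$ in every dimension. It extends to continuous states and actions with bounded densities. For each fixed $\delta>0$ and all $d\ge\epsilon^{-\delta}$, we prove a lower bound that matches it up to logarithmic factors, even for smooth policies.

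## 1 Introduction

Policy gradient methods search a parametric family of policies $\pi_\theta$ for a large expected return $J(\theta)$. Since $J$ is usually nonconcave, they are compared by the number of trajectories needed to reach an approximate stationary point. Without constraints, this means $\mathbb E\|\nabla J(\theta)\|^2\le\epsilon$.

Stochastic gradient ascent needs $O(\epsilon^{-2})$ trajectories. SVRPG (Papini et al., 2018) needs $O(\epsilon^{-5/3})$ by the analysis of Xu et al. (2019). The main theorem of Xu, Gao and Gu (2020) gives $O(\epsilon^{-3/2})$ for SRVR-PG and allows convex constraints. The same rate is known without an assumption on the importance weights (Shen et al., 2019; Zhang et al., 2021; Paczolay et al., 2026). Paczolay et al. also prove that it is optimal in a black-box model, and they note that this lower bound does not apply directly to MDPs with observed trajectories. Montenegro et al. (2026) reach $\widetilde O(1/\epsilon)$ by reusing trajectories, but they retain the bound on the variance of the importance weights. All of these analyses require a smooth policy.

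**Table 1.** Trajectories needed for squared stationarity error $\epsilon$. The last three rows concern the setting of Assumptions 4.1 and 4.2.

| Result | Policy class | Bounded weight variance | Complexity |
|---|---|---|---|
| Xu et al. (2019) | smooth | needed | $O(\epsilon^{-5/3})$ |
| Xu et al. (2020) | smooth | needed | $O(\epsilon^{-3/2})$ |
| Montenegro et al. (2026) | smooth | needed | $\widetilde O(\epsilon^{-1})$ for fixed $d$ |
| Paczolay et al. (2026) | smooth | not needed | $O(\epsilon^{-3/2})$ |
| Theorem 4.4, any $d$ | Lipschitz | not needed | $\widetilde O(\epsilon^{-(3/2-\kappa)})$ |
| Theorem 4.4, $d\le N$ | Lipschitz | not needed | $\widetilde O(d^{1-\beta}\epsilon^{-\beta(3/2-\kappa)})$ |
| Theorem 4.6, $d\ge\epsilon^{-\delta}$ | smooth | not assumed | matching lower bound |

We determine the complexity jointly in $\epsilon$ and $d$. The upper bound rests on three observations.

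1. Early rewards can be estimated for all policies from one exploratory sample. Late rewards need new data whenever the policy moves, but discounting makes them cheap to estimate.
2. A cascade of models, each trained on the predictions of the next, can reuse one sample for many adaptively chosen policies. Its error depends on neither dimension nor smoothness.
3. When $d<N$, a coarse global search shortens the subsequent local search.

The result concerns sample complexity only. Our algorithm maintains measures on trajectories and solves nonconcave subproblems, so it is not computationally efficient in general.

### 1.1 Additional Related Work

Reusing trajectories across policies goes back to Kearns et al. (1999), and Metelli et al. (2018) optimize importance weighted surrogates. The threshold $A\gamma^2=1$ and the exponent $1/\kappa$ of our global search occur in open-loop planning (Bubeck and Munos, 2010). Combining global sampling with local search is an idea of Aldous (1983). We also use defensive mixtures (Owen and Zhou, 2000) and the validation step of Ghadimi and Lan (2013). Cesani et al. (2026) study the different problem of global convergence under gradient domination.

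The cascade draws on private multiplicative weights (Hardt and Rothblum, 2010), transcript counting (Dwork et al., 2015) and iterative scaling (Darroch and Ratcliff, 1972). Its levels do not amplify one another's errors, much as in the $H^\infty$ analysis of least mean squares (Hassibi et al., 1996). Privacy-based methods need order $\alpha^{-3}$ samples to answer many queries to accuracy $\alpha$ (Bassily et al., 2016), which is too many for our purpose. We pass from vectors to sets through a Gaussian identity used in one-bit sensing (Plan and Vershynin, 2013).

Our lower bound borrows the chain structure of Carmon et al. (2020) and the smooth gating of Arjevani et al. (2023). For general Lipschitz functions, approximate Clarke stationarity cannot be guaranteed with finitely many local oracle calls (Zhang et al., 2020). It is attainable here because the learner knows the policy class.

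**Notation.** Norms are Euclidean, and $qf=\int f\,dq$ for a measure $q$. The notation $\widetilde O$ hides factors polynomial in $G$, $R$, $A$, $1/(1-\gamma)$ and $\log(b/\epsilon)$, where $G,R,b$ are defined below. It hides no dependence on $d$ or on the horizon.

## 2 Background on Policy Gradient

**Markov Decision Process.** Consider an MDP with standard Borel state and action spaces, rewards in $[-R,R]$, discount factor $\gamma\in(0,1)$ and an arbitrary finite horizon $H$. Policies read an observation $o=o(s)\in\mathcal O$, which may be the state itself. Fix reference probability measures $\bar\rho$ on $\mathcal O$ and $\nu$ on the action space $\mathcal A$, uniform when these spaces are finite. Policies are written as densities with respect to $\nu$.

The learner knows the reference measures, the policy class, a closed convex set $\Theta\subseteq\mathbb R^d$ and a point $\theta_0\in\Theta$. It may run any policy in each episode.

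**Policy Gradient.** For a positive behavior policy $\mu$,

$$J(\theta)=\sum_{h<H}\gamma^h\,\mathbb E_\mu[r(s_h,a_h)w_h(\theta)],\qquad w_h(\theta)=\prod_{i=0}^h\frac{\pi_\theta(a_i|o_i)}{\mu(a_i|o_i)}.\tag{2.1}$$

We treat two cases together.

- If $\mathcal O$ and $\mathcal A$ are finite, the policy need only be Lipschitz in $\theta$. Then $\partial\pi(\theta)$ denotes the Clarke Jacobian of the table $(\pi_\theta(a|o))_{o,a}$.
- Otherwise we require continuous differentiability and set $\partial\pi(\theta)=\{\nabla\pi_\theta\}$.

For $V\in\partial\pi(\theta)$, let $\nabla_V$ be the gradient given by the product rule with $V(o,a)$ in place of $\nabla\pi_\theta(a|o)$. In the finite case we use two facts from Clarke (1983, Theorem 2.6.6 and the corollary to Proposition 2.4.3). First, if $F(\theta)$ is a polynomial in the table, then $\partial F(\theta)=\{\nabla_VF(\theta):V\in\partial\pi(\theta)\}$. Second, at a local maximizer of a locally Lipschitz function over $\Theta$, its subdifferential meets the normal cone $N_\Theta(\theta)$. In the differentiable case these are the ordinary chain rule and first-order condition.

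We measure stationarity by

$$\operatorname{res}(\theta,V)=\operatorname{dist}\big(\nabla_VJ(\theta),N_\Theta(\theta)\big),\qquad \operatorname{res}(\theta)=\min_{V\in\partial\pi(\theta)}\operatorname{res}(\theta,V).$$

Thus $\operatorname{res}(\theta)$ is the distance between $\partial J(\theta)$ and $N_\Theta(\theta)$.

Xu et al. (2020) use the gradient mapping $\mathcal G_\eta(\theta)=\eta^{-1}(\mathcal P_\Theta(\theta+\eta\nabla J(\theta))-\theta)$. The projection $\mathcal P_\Theta$ is nonexpansive and maps $\theta+N_\Theta(\theta)$ to $\theta$. Hence, for continuously differentiable policies,

$$\|\mathcal G_\eta(\theta)\|\le\operatorname{res}(\theta)\qquad\text{for every }\eta>0.\tag{2.2}$$

## 3 The Proposed Algorithm

Algorithm 1 maintains a model $q^0$ of an unknown distribution $P$, starting from a known distribution $Q$. Its measures are finite but need not be normalized. Write $[x]_n=\min\{1,(\lfloor nx\rfloor+1)/n\}$.

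> **Algorithm 1: Cascade** with batch size $n$, number of rounds $T$ and scales $\sigma\le U$
>
> **Initialize.** Let $L=\lceil\log_2(nT)\rceil$. Draw $L$ independent samples of size $n$ from $P$, with empirical measures $\widehat P_j$. Set $q^0=Q$ and $q^j=\widehat P_j+Q/n$ for $1\le j\le L$.
>
> **Test a vector-valued function $v$.**
> 1. Draw a standard Gaussian vector $g$, and draw $u\in[0,U]$ with density proportional to $1/(u+\sigma)$. Let $E=\{z:\|v(z)\|>u,\ \langle g,v(z)\rangle>0\}$.
> 2. Form the reports $p^0=q^0(E)$ and $p^j=[q^j(E)]_n$ for $j\ge1$.
> 3. Draw an integer $\ell\ge1$ with $\Pr(\ell>j)=2^{-j}$.
> 4. For $0\le j<\min\{\ell,L\}$, multiply $q^j$ on $E$ by $p^{j+1}/p^j$. Skip level $0$ if $p^0=0$.

We apply the cascade to *records* $z=(o_h,a_h,\tilde r_h)_{h<\bar H}$ of truncated trajectories. Here $\tilde r_h\in\{\pm R\}$ is an unbiased random rounding of the reward. Let $P_\mu$ be the law of a record under behavior $\mu$. Let $Q_\mu$ be the known law in which observations are drawn independently from $\bar\rho$, actions from $\mu$, and reward signs uniformly.

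Split the return at a depth $k$:

$$f^1_\theta=\sum_{h<k}\gamma^h\tilde r_hw_h(\theta),\qquad f^2_\theta=\sum_{k\le h<\bar H}\gamma^h\tilde r_hw_h(\theta).$$

The early part $f^1$ uses the behavior $\mu\equiv1$. The late part $f^2$ uses $\mu_x=(\bar H\pi_x+1)/(\bar H+1)$, where $x$ is the current reference parameter.

> **Algorithm 2: Cascaded Policy Optimization**
>
> 1. Obtain $x_0$ from the global search of Lemma A.2.
> 2. Start an *early cascade* for $(P_1,Q_1)$, with batch size $n_1$ and $Sm$ rounds.
> 3. For $s=0,\dots,S-1$, put $x=x_s$ and do the following.
>    - Start a new *late cascade* for $(P_{\mu_x},Q_{\mu_x})$, with batch size $n_2$ and $m$ rounds.
>    - In each of $m$ rounds, let $\widehat J(\theta)=q_{\rm early}f^1_\theta+q_{\rm late}f^2_\theta$, using the two current level-$0$ models. Choose
>      $$\theta_t\in\arg\max_{\theta\in\Theta,\ \|\theta-x\|\le\varrho}\Big\{\widehat J(\theta)-\frac{\lambda}{2\varrho}\|\theta-x\|^2\Big\}.$$
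>      Choose $V_t\in\partial\pi(\theta_t)$ minimizing $\operatorname{dist}(\nabla_{V_t}\widehat J(\theta_t),N_\Theta(\theta_t))$. For $i=1,2$, test $v^i_t=\big(\nabla_{V_t}f^i_{\theta_t},\,(f^i_{\theta_t}-f^i_x)/\varrho\big)$ in the corresponding cascade.
>    - Draw $x_{s+1}$ uniformly from the $m$ parameters of this epoch.
> 4. Draw a candidate $(\theta_t,V_t)$ uniformly from all $Sm$ rounds.
> 5. Run steps 1–4 independently $I$ times. Estimate each candidate's residual from new trajectories, and return the parameter $\theta_{\rm out}$ with the smallest estimate.

Ties are broken measurably. The parameters are specified in Appendix A.

## 4 Main Theory

We take $G,R,b\ge1$ and $A\ge2$.

**Assumption 4.1.** On a neighborhood of $\Theta$, the density $\pi_\theta(a|o)$ is at most $A$ and is $G$-Lipschitz in $\theta$, for all $o$ and $a$.

For finite action sets the first condition always holds with $A=|\mathcal A|$. A bounded score implies the second, but is not necessary for it. On finite spaces the assumption covers the direct parameterization on the simplex, where probabilities vanish, and softmax policies given by ReLU networks with bounded weights.

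**Assumption 4.2.** The law of the first observation is at most $e^b\bar\rho$. So is the law of the next observation given any state and action.

This always holds with $b=\max\{1,\log|\mathcal O|\}$ when $\mathcal O$ is finite, whatever the underlying state space. For continuous observations it is a bound on a density.

The following proposition takes the place of the usual assumptions on variances.

**Proposition 4.3.** Suppose Assumption 4.1 holds. Let $\theta,x\in\Theta$ satisfy $\|\theta-x\|\le\varrho=1/(G\bar H)$, and let $V\in\partial\pi(\theta)$. Let $X_h$ be either $\nabla_Vw_h(\theta)$ or $(w_h(\theta)-w_h(x))/\varrho$.

1. Under $\mu\equiv1$, we have $\|X_h\|\le G(h+1)A^h$ and $\mathbb E\|X_h\|\le G(h+1)$. Consequently $\mathbb E\|X_h\|^2\le G^2(h+1)^2A^h$.
2. Under $\mu_x$, we have $\|X_h\|\le6G\bar H^2$ for $h<\bar H$.

### 4.1 Sample Complexity of Cascaded Policy Optimization

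With $\kappa,\beta,N$ as in the abstract, define

$$\mathcal T(d,\epsilon)=N^\beta\min\{d,N\}^{1-\beta}.$$

**Theorem 4.4.** Suppose Assumptions 4.1 and 4.2 hold, and let $0<\epsilon\le1/2$. Algorithm 2 uses $\widetilde O(b\,\mathcal T(d,\epsilon))$ trajectories and returns $\theta_{\rm out}\in\Theta$ with

$$\mathbb E[\operatorname{res}(\theta_{\rm out})^2]\le\epsilon.$$

If the policy is continuously differentiable, then $\mathbb E\|\mathcal G_\eta(\theta_{\rm out})\|^2\le\epsilon$ for every $\eta>0$.

**Remark 4.5.** Since $\kappa>0$, the dimension-free exponent is below that of SRVR-PG for every $\gamma$ and $A$. When $A\gamma^2\le1$, the rate is $\widetilde O(b/\epsilon)$. For two actions and $\gamma=0.9$, $\mathcal T$ is approximately $\min\{\epsilon^{-1.35},d^{0.10}\epsilon^{-1.22}\}$. The theorem of Xu et al. (2020) does not require our two density conditions. Both hold automatically in finite MDPs.

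### 4.2 A Matching Lower Bound

**Theorem 4.6.** Fix an integer $A\ge2$, $\gamma\in(0,1)$ and $\delta\in(0,1]$. There is a constant $C$ such that the following holds for all sufficiently small $\epsilon$ and all $d\ge\epsilon^{-\delta}$.

There are a compact convex set $\Theta\subset\mathbb R^d$, a policy class with $\|\nabla\log\pi_\theta\|\le1$ and $\|\nabla^2\log\pi_\theta\|\le1$, and a family of MDPs with $A$ actions, $R=1$, $\operatorname{poly}(1/\epsilon)$ states and $H=O(\log(1/\epsilon))$. For any $\eta\in(0,1]$, every algorithm that achieves $\mathbb E\|\mathcal G_\eta(\theta_{\rm out})\|^2\le\epsilon$ throughout this family needs a budget of at least

$$\mathcal T(d,\epsilon)/\log^C(1/\epsilon)$$

trajectories.

These instances have $b=O(\log(1/\epsilon))$, so the two theorems match up to logarithms. In particular, smoothness does not improve the minimax exponents in this setting. Also, $\kappa\to0$ as $A\to\infty$, so a fixed polynomial improvement on $\epsilon^{-3/2}$ is impossible for unrestricted action sets.

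### 4.3 Implication for Gaussian Policy

Let $\mathcal A=[-C_a,C_a]$ with $\nu$ uniform. Consider the truncated Gaussian policy $\pi_\theta(a|o)\propto\exp(-(a-m_\theta(o))^2/(2\sigma_0^2))$.

**Corollary 4.7.** Suppose Assumption 4.2 holds. Suppose also that, near $\Theta$, the mean $m_\theta(o)$ lies in $\mathcal A$ and is continuously differentiable and $M_\phi$-Lipschitz in $\theta$. Then Theorem 4.4 applies with $A=2\sqrt e\max\{1,C_a/\sigma_0\}$ and $G=\max\{1,2AC_aM_\phi/\sigma_0^2\}$.

*Proof.* The normalizing integral is at least $e^{-1/2}\min\{\sigma_0,C_a\}/(2C_a)=1/A$. The derivative of the log-density with respect to the mean is $(a-\mathbb Ea)/\sigma_0^2$, whose absolute value is at most $2C_a/\sigma_0^2$. ∎

## 5 Conclusions

Under two density conditions that hold in every finite MDP, Lipschitz continuity of the policy suffices to beat the $\epsilon^{-3/2}$ rate. We identified the optimal exponents of accuracy and dimension whenever the dimension is at least a fixed power of $1/\epsilon$. We have not determined the optimal rate in constant dimension, or the optimal dependence on $b$ and $1/(1-\gamma)$. Attaining our rate efficiently is also left open.

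## A Proof of the Main Theory

Set

$$\lambda=\frac{\sqrt\epsilon}4,\qquad \zeta=\begin{cases}\min\{1,d/N\}^{\kappa\beta},&\kappa<1/2,\\ 1,&\kappa=1/2,\end{cases}\qquad \Delta=\frac{8R\zeta}{1-\gamma},\qquad \Lambda=\frac\Delta\lambda .$$

Since $\kappa\beta(3-2\kappa)\le1$, we have $\zeta\ge\sqrt\epsilon$ and $\Lambda\ge1$.

Let $h_0$ be the least integer with $GR\sum_{h\ge h_0}(h+1)\gamma^h\le\lambda/50$, and put $\bar H=\min\{H,h_0\}=\widetilde O(1)$. Finally set

$$\varrho=\frac1{G\bar H},\qquad k=\min\{\bar H,\lceil\log_A\Lambda\rceil\},\qquad S=\lceil32\Lambda/\varrho\rceil .$$

The proof uses two lemmas, which are proved in Appendix B.

**Lemma A.1.** Run Algorithm 1 with $P\le e^KQ$, $K\ge1$ and $3\le n\le T$. Let $\omega$ be a random element independent of the cascade's samples and random draws. Suppose each test $v_t$ is determined by $\omega$, the earlier pairs $(g,u)$ and the earlier level-$1$ reports. Suppose also that $\|v_t\|\le U$ and $P\|v_t\|^2\le\sigma^2$. If $q_t$ is the level-$0$ model before round $t$, then

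$$\frac1T\sum_{t=1}^T\mathbb E\|(q_t-P)v_t\|\le8\sigma\sqrt\iota+16U\iota,\qquad \iota=\frac{9L(K+\log n)\log n}{n}\log\Big(1+\frac U\sigma\Big).$$

**Lemma A.2.** One can find $x_0\in\Theta$ such that

$$\mathbb E\sup_{\theta\in\Theta}\Big\{J(\theta)-J(x_0)-\frac\lambda{32}\|\theta-x_0\|\Big\}\le\Delta .$$

This takes no trajectories if $\zeta=1$, and $\widetilde O(d\zeta^{-1/\kappa})$ trajectories otherwise.

**Proof of Theorem 4.4.**

*Step 1: accuracy of the models.* Given the earlier entries of a record, the next observation has law at most $e^b\bar\rho$, because that law is a mixture of the laws in Assumption 4.2. A reward sign has conditional law at most twice the uniform law. Hence $P_\mu\le e^KQ_\mu$ with $K=\bar H(b+1)$.

We have $\gamma\le A^{-\kappa}$. Moreover, $A^h\le\Lambda$ for $h<k$, and $\gamma^h\le\Lambda^{-\kappa}$ for $k\le h<\bar H$. With $B=12GR\bar H^3$, Proposition 4.3 therefore gives the valid scales

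$$(\sigma_1,U_1)=(B\Lambda^{1/2-\kappa},B\Lambda^{1-\kappa}),\qquad \sigma_2=U_2=B\Lambda^{-\kappa}.$$

Lemma A.1 applies to both cascades, since each influences the algorithm only through its level-$0$ model. That model is determined by the tested sets and the level-$1$ reports. For the early cascade, let $\omega$ contain all remaining randomness, including independent seeds that generate the late trajectories. For a late cascade, first condition on everything before its epoch.

Take

$$n_1=m=\lceil\Gamma\Lambda^{1-2\kappa}/\lambda^2\rceil,\qquad n_2=\lceil\Gamma\Lambda^{-2\kappa}/\lambda^2\rceil .$$

For $i=1,2$, we have $\sigma_i^2/n_i\le B^2\lambda^2/\Gamma$ and $U_i/n_i\le B\lambda^2\Lambda^\kappa/\Gamma\le B\Delta\lambda/\Gamma$. Thus some $\Gamma=\widetilde O(b)$ ensures that $n_2\ge3$ and that each bound in Lemma A.1 is at most $\lambda/50$.

Let $e_t$ be the sum of the two errors $\|(q_t-P)v_t^i\|$ in round $t$, plus $\lambda/50$. Its mean over all rounds and all randomness satisfies

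$$\bar e\le3\lambda/50\le\lambda/16 .$$

By Proposition 4.3(1), the added $\lambda/50$ covers the rewards after depth $\bar H$. Hence

$$\|\nabla_{V_t}(\widehat J-J)(\theta_t)\|\le e_t,\qquad |(\widehat J-J)(\theta_t)-(\widehat J-J)(x)|\le\varrho e_t .\tag{A.1}$$

*Step 2: progress or stationarity.* Let $\chi_t$ be the indicator of $\|\theta_t-x\|=\varrho$. Comparing $\theta_t$ with $x$ in the subproblem and using (A.1) gives

$$J(\theta_t)-J(x)\ge\varrho(\lambda\chi_t/2-e_t).$$

Let $\bar\chi$ be the overall mean of $\chi_t$. Average within each epoch and telescope. Since $\|x_S-x_0\|\le S\varrho$, Lemma A.2 yields

$$S\varrho(\lambda\bar\chi/2-\bar e)\le\mathbb E[J(x_S)-J(x_0)]\le\Delta+S\varrho\lambda/32\le S\varrho\lambda/16 .$$

Therefore $\bar\chi\le1/4$.

If $\chi_t=0$, the ball constraint is inactive. The first-order condition then gives $\operatorname{dist}(\nabla_{V_t}\widehat J(\theta_t),N_\Theta(\theta_t))\le\lambda$, so $\operatorname{res}(\theta_t,V_t)\le\lambda+e_t$. By Markov's inequality, the candidate has residual at most $2\lambda$ with probability at least $1-1/4-1/16>1/2$.

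*Step 3: validation.* Every residual is at most $B_0=GR/(1-\gamma)^2$. With $I=\lceil\log_2(B_0^2/\lambda^2)\rceil$ runs, the smallest squared residual has expectation at most $4\lambda^2+2^{-I}B_0^2\le5\lambda^2$.

For each candidate $(\theta,V)$, estimate $\nabla_VJ(\theta)$ by averaging $\sum_{h<\bar H}\gamma^h\tilde r_h\nabla_Vw_h(\theta)$ over $\lceil16IB^2/\lambda^2\rceil$ new records from $\mu_\theta$. The bias is at most $\lambda/50$ and the variance is at most $\lambda^2/(16I)$. The largest of the $I$ errors, $e_*$, therefore satisfies $\mathbb Ee_*^2\le\lambda^2/2$.

Distance to a cone is $1$-Lipschitz, so the selected residual exceeds the smallest by at most $2e_*$. Hence

$$\mathbb E[\operatorname{res}(\theta_{\rm out})^2]\le10\lambda^2+8\,\mathbb Ee_*^2\le14\lambda^2\le\epsilon .$$

The claim about $\mathcal G_\eta$ follows from (2.2).

*Step 4: counting trajectories.* The cascades and the validation use

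$$\widetilde O(n_1+Sn_2+\lambda^{-2})=\widetilde O(b\Lambda^{1-2\kappa}\lambda^{-2})=\widetilde O(bN\zeta^{1-2\kappa})$$

trajectories. Since $\kappa\beta(1-2\kappa)=1-\beta$, we have $N\zeta^{1-2\kappa}=\mathcal T(d,\epsilon)$. If $\zeta<1$, the global search adds $\widetilde O(d(N/d)^\beta)=\widetilde O(\mathcal T(d,\epsilon))$. ∎

## B Proof of Technical Lemmas

**Proof of Proposition 4.3.** By the product rule, or by telescoping the product, $X_h$ is a sum of $h+1$ terms. Each term has one factor of norm at most $G/\mu$ and $h$ factors of the form $\pi_\theta/\mu$ or $\pi_x/\mu$.

If $\mu\equiv1$, the product of these $h$ factors is at most $A^h$. It is a likelihood ratio, so it has mean one. This proves (1).

For (2), use $1/\mu_x\le\bar H+1$ and $\max\{\pi_\theta,\pi_x\}\le\pi_x+1/\bar H=(1+1/\bar H)\mu_x$. These give $\|X_h\|\le eG\bar H(\bar H+1)\le6G\bar H^2$. ∎

For nonnegative numbers, let $D(a\|p)=a\log(a/p)-a+p$, with $D(0\|p)=p$. The inequality $\log x\le x-1$, applied at $x=\sqrt{p/a}$, gives $D(a\|p)\ge(\sqrt a-\sqrt p)^2$.

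**Lemma B.1.** In the setting of Lemma A.1, put $K'=K+\log n$. The tested sets satisfy

$$\frac1T\sum_t\mathbb E\,D\big(P(E_t)\,\|\,q_t(E_t)\big)\le\frac{9LK'\log n}{n}.$$

*Proof.* Include all pairs $(g,u)$ in $\omega$, and write $p_t^*=P(E_t)$.

For the analysis, add a level $L+1$ that reports $[p_t^*]_n$, and update level $L$ from it when $\ell_t>L$. The modified process agrees with the real one except with probability $T2^{-L}\le1/n$. In the modified process define

$$\mathcal E_j=\frac1T\sum_t\mathbb E\,D(p_t^*\|p_t^j).$$

Then $\mathcal E_{L+1}\le1/n$.

Fix $1\le j\le L$. Write the current measure at this level as $q^j=e^\varphi(\widehat P_j+Q/n)$, and define

$$\Phi(\varphi)=P\varphi-(\widehat P_j+Q/n)(e^\varphi-1).$$

Initially $\Phi=0$. We bound its final value in both directions.

*Lower bound.* An update with reports $p=p_t^j$ and $y=p_t^{j+1}$ changes $\Phi$ by

$$p_t^*\log\frac yp-q^j(E_t)\Big(\frac yp-1\Big)=D(p_t^*\|p)-D(p_t^*\|y)+\big(p-q^j(E_t)\big)\Big(\frac yp-1\Big).\tag{B.1}$$

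If $q^j(E_t)\le1$, then $0\le p-q^j(E_t)\le1/n$, so the last term is at least $-1/n$. Otherwise $p=1\ge y$, and the last term is nonnegative. The update occurs with probability $2^{-j}$, independently of the current set and reports. Thus

$$\mathbb E\Phi\ge2^{-j}T(\mathcal E_j-\mathcal E_{j+1}-1/n).\tag{B.2}$$

*Upper bound.* For a bounded function $\varphi$, put $Y=\min\{\varphi,K'\}$. Since $P(\varphi-Y)\le Pe^{\varphi-K'}\le Qe^\varphi/n$,

$$\Phi(\varphi)\le PY-\widehat P_j(e^Y-1)+1/n .\tag{B.3}$$

Let $c=1/(2K')$. For every $y\le K'$,

$$-\log(1-cy)\le c(e^y-1).$$

For $y\ge0$, this holds because the left side is at most $cy+c^2y^2\le c(y+y^2/2)$. For $y<0$, compare derivatives using $1+c|y|\le e^{|y|}$. Consequently, for fixed $\varphi$,

$$\mathbb E\exp\big(cn[PY-\widehat P_j(e^Y-1)]\big)\le e^{cnPY}(1-cPY)^n\le1.\tag{B.4}$$

Condition on $\omega$, on all $\ell_t$ and on the samples of levels below $j$. Let $T_j=\#\{t:\ell_t\ge j\}$. The lower levels consult level $j$ only in these $T_j$ rounds. By induction on time, its reports in these rounds determine all the sets $E_t$. Together with the $T_{j+1}$ reports received from level $j+1$, they determine the final $\varphi$.

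Each report has $n$ possible values. Hence $\varphi$ belongs to a family of at most $n^{T_j+T_{j+1}}$ functions that does not depend on $\widehat P_j$. Bounding the maximum over this family by a sum of exponentials, (B.3), (B.4) and Jensen's inequality bound the conditional mean of $\Phi$ by

$$\frac{2K'(T_j+T_{j+1})\log n}{n}+\frac{T_{j+1}}n .$$

The last term is valid also when $T_{j+1}=0$, because then $\Phi=0$. Since $\mathbb ET_j=2\,\mathbb ET_{j+1}=2^{1-j}T$, comparison with (B.2) gives

$$\mathcal E_j\le\mathcal E_{j+1}+(6K'\log n+2)/n .$$

*Conclusion.* Sum over $j$. Always $D(p_t^*\|p_t^1)\le1+\log n$, so the average level-$1$ error in the real process is at most

$$\big(L(6K'\log n+2)+2+\log n\big)/n .$$

At level $0$, use the potential $P\varphi-Q(e^\varphi-1)$. It is at most $K$, as follows by integrating $\rho\varphi\le e^\varphi+\rho\log\rho-\rho$ against $Q$, with $\rho=dP/dQ$. This level is updated in every round, and (B.1) has no rounding term. If $p_t^0=0$, then $p_t^*=0$ and the round has zero error. The average level-$0$ error thus exceeds the level-$1$ error by at most $K/T\le K/n$. The total is at most $9LK'\log n/n$. ∎

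**Proof of Lemma A.1.** Condition on the history before drawing $(g,u)$ in one round, and drop the index $t$. Put

$$D_u=\mathbb E_gD(P(E)\|q(E)),\qquad P_u=P(\|v\|>u),\qquad Z=\int_0^U\frac{D_u}{u+\sigma}\,du .$$

For a unit vector $e$, we have $\mathbb E[g\mathbf 1\{\langle g,e\rangle>0\}]=e/\sqrt{2\pi}$. Hence $v(z)=\sqrt{2\pi}\int_0^U\mathbb E_g[g\mathbf 1_E(z)]\,du$. Bessel's inequality gives

$$\|(q-P)v\|\le\sqrt{2\pi}\int_0^U\big(\mathbb E_g(q(E)-P(E))^2\big)^{1/2}du .$$

The bound $D(a\|p)\ge(\sqrt a-\sqrt p)^2$ implies $p\le2a+2D(a\|p)$ and $(p-a)^2\le2(a+p)D(a\|p)$. The first of these gives

$$q(\|v\|>u)=2\,\mathbb E_gq(E)\le2P_u+4D_u .$$

The second then gives $\mathbb E_g(q(E)-P(E))^2\le6P_uD_u+8D_u^2$.

Also $\int_0^U(u+\sigma)P_u\,du=\frac12P\|v\|^2+\sigma P\|v\|\le\frac32\sigma^2$. By Cauchy–Schwarz,

$$\|(q-P)v\|\le\sqrt{2\pi}\big(3\sigma\sqrt Z+\sqrt8\,(U+\sigma)Z\big)\le8\sigma\sqrt Z+16UZ .$$

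By Lemma B.1 and the choice of the density of $u$, the mean of $Z$ over rounds and randomness is at most $\iota$. Jensen's inequality completes the proof. ∎

**Proof of Lemma A.2.** If $\zeta=1$, take $x_0=\theta_0$. Otherwise $\kappa<1/2$ and $A=\gamma^{-1/\kappa}$.

The function $J_\lambda(\theta)=J(\theta)-\frac\lambda{32}\|\theta-\theta_0\|$ attains its maximum over $\Theta$ within distance $64R/((1-\gamma)\lambda)$ of $\theta_0$. By Proposition 4.3(1), it is $\widetilde O(1)$-Lipschitz. Thus a known finite net $\mathcal N\subset\Theta$ with $\log|\mathcal N|=\widetilde O(d)$ contains a point whose value is within $\Delta/8$ of the maximum.

Estimate $J$ on $\mathcal N$ by (2.1) with $\mu\equiv1$, keeping only the depths with $\gamma^h>\zeta$. The bias is at most $\Delta/8$. Since $w_h\le A^{h+1}$ and $\mathbb Ew_h=1$, the single-trajectory estimator has second moment $\widetilde O(\zeta^{2-1/\kappa})$ and absolute value $\widetilde O(\zeta^{1-1/\kappa})$. By Bernstein's inequality and a union bound, $\widetilde O(d\zeta^{-1/\kappa})$ trajectories make the expected maximum sampling error at most $\Delta/8$.

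Let $x_0$ maximize the resulting estimate of $J_\lambda$ on $\mathcal N$. Then $\mathbb E[\max_\Theta J_\lambda-J_\lambda(x_0)]\le5\Delta/8$. The triangle inequality gives the claim. ∎

## C Proof of the Lower Bound

A *sign action* treats one action as $+1$ and the others as $-1$, with the latter equally likely.

Suppose first that $A\gamma^2\le1$, so that $\mathcal T=1/\epsilon$. Use one parameter $\theta\in[-1,1]$ and a sign action with mean $\theta/4$. One step later, pay the product of this sign and a $\pm1$ coin with mean $\pm12\sqrt\epsilon/\gamma$. Then $J(\theta)=\pm3\sqrt\epsilon\,\theta$, and $|\mathcal G_\eta(\theta)|\le2\sqrt\epsilon$ forces $\theta$ to have the sign of the coin's mean. Identifying this sign with probability $3/4$ takes $\Omega(1/\epsilon)$ coins by Pinsker's inequality. Here and below, unused coordinates pad the dimension to $d$.

From now on $\kappa<1/2$ and $\gamma=A^{-\kappa}$. New notation is local to this appendix. Implied constants depend only on $A,\gamma,\delta$, and $\epsilon$ is sufficiently small.

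The construction hides a label at each leaf of a tree. Any approximate stationary point reveals the sum of the labels in each top-level subtree. The learner can obtain these sums only by reading many leaves through noise or by guessing symbols from a large alphabet.

### C.1 Construction

**Parameters.** Put $\ell=\lceil\log(1/\epsilon)\rceil$, $L=\lceil1/\delta\rceil$ and $d_0=\min\{d,N\}/\ell^{3L+20}$. Choose a prime $q$ between $(N/d_0)^\beta$ and twice that number. Since $\beta\ge8/9$, we have $q\ge\ell^{2L+17}$.

Let $T=A^k$ be the largest power of $A$ not exceeding $q^{-\kappa}\ell^{-2L-5}\epsilon^{-1/2}$. This quantity tends to infinity, because $\kappa\beta(3-2\kappa)<1$. The identity $\kappa(1-2\kappa)=1/\beta-1$ gives

$$T^{1-2\kappa}/\epsilon=\Omega(qd_0\,\ell^{-2L-5}).\tag{C.1}$$

Let $K_1$ be the largest power of $A$ not exceeding $\min\{T,d_0\}$. Then $K_1^L\ge T$, so we can choose powers $K_2,\dots,K_L\le K_1$ of $A$, possibly equal to $1$, with $\prod_iK_i=T$. With $K_{L+1}=1$, set

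$$a=\lceil\ell^2d_0/K_1\rceil,\qquad m=\ell^2a,\qquad \alpha_i=\frac{q^{-\kappa}\ell^{-2i}}{K_1\cdots K_i}\quad(1\le i\le L+1).$$

In particular, $\ell^3\sqrt\epsilon\le\alpha_{L+1}\le A\ell^3\sqrt\epsilon$.

**Labels and codes.** Let $q_0=3L\ell^2$, and let $p$ be the largest integer with $q^p\le(q/q_0)^a$. The label set is $\mathbb X=\mathbb F_q^p$. Since $2^a\ge q$, we have $|\mathbb X|\ge(q/(2q_0))^a$. We use two codes.

- There are linear maps $c_1,\dots,c_L:\mathbb X\to\mathbb F_q^m$ such that, for every $x\ne0$, fewer than $a$ of the $Lm$ symbols $c_i(x)_t$ vanish. Random linear maps fail with probability at most $q^p\binom{Lm}{a}q^{-a}\le(e/3)^a<1$.
- There are vectors $u_x\in\{\pm m^{-1/2}\}^m$ with $|\langle u_x,u_{x'}\rangle|\le0.1$ for $x\ne x'$. This follows from Hoeffding's inequality, since $\log|\mathbb X|=o(m)$.

Consider the tree whose level-$i$ nodes are the sequences $v\in[K_1]\times\dots\times[K_i]$. Give its $T$ leaves independent uniform labels $x_v\in\mathbb X$. The label of an internal node is the sum of its children's labels.

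**Registers.** The parameter consists of *registers* $y_{i,j}$ for $i\le L$ and $j\le K_i$, each in the unit ball of $\mathbb R^m$. Their total dimension is $O(\ell^4d_0)\le d$.

Fix a smooth function $\chi$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has positive derivative in between. For a register $y$, write $r=\|y\|$, $e=y/r$ and $g(r)=(r-1/4)_+^3$. Define

$$\psi_x(y)=g(r)\chi(20\langle u_x,e\rangle-18),\qquad \bar\psi_x(y)=\chi(8r-1)\chi(10\langle u_x,e\rangle-8),$$

$$\phi(y)=1-\chi(4r-2)\sum_x\bar\psi_x(y).$$

The functions $\bar\psi_x$ have disjoint supports, and $\bar\psi_x=1$ wherever $\psi_x>0$. Next put

$$s_{i,j}=\sum_{j'\le j}\phi(y_{i,j'})^2,\qquad w_{i,j}=\chi(s_{i,j})-\chi(s_{i,j-1}),\qquad \bar y_i=\sum_jw_{i,j}y_{i,j}.$$

If $s_{i,K_i}<1$, each $y_{i,j}$ lies in the support of exactly one $\bar\psi_{x(j)}$. In that case set $U_i=(1-\chi(s_{i,K_i}))\,u_{\sum_jx(j)}$. Otherwise set $U_i=0$.

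Along any unit-speed line in parameter space,

$$\sum_j\big(|\dot w_{i,j}|+|\ddot w_{i,j}|\big)=O(1).\tag{C.2}$$

Indeed, only indices with $s_{i,j-1}<1$ contribute, and for these $s_{i,j}\le2$. On this range the sequences $s_{i,j}$, $\dot s_{i,j}$ and $\ddot s_{i,j}$ have total variation $O(1)$ in $j$, by Cauchy–Schwarz. Hence so do the first two derivatives of $\chi(s_{i,j})$. It also follows that $\bar y_i$ and $U_i$ are $C^2$, with first and second directional derivatives $O(1)$.

**The MDP and policy.** To *spell a level-$i$ node*, the policy emits the base-$A$ digits of its $i$ indices. Each digit of index $i'$ is drawn independently from its marginal under $(w_{i',j})_j$, with any missing mass assigned to $j=1$. Let $\omega_v$ be the probability of spelling $v$. It depends only on levels at most $|v|$, and (C.2) gives $\sum_{|v|=i}|\dot\omega_v|=O(\ell)$.

The initial state selects one of the following $L+2$ tasks uniformly. The state records the actions taken, and payment is made one step after the last action.

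- **Check at level $i$**, for each $i\le L$. The state contains uniform indices $j\in[K_i]$ and $t\in[m]$. The policy spells a level-$(i-1)$ node $v$, and then plays the sign $+1$ with probability $\sum_x\psi_x(y_{i,j})$. It then emits $\lceil\log_Aq\rceil$ digits. Independently, each is the corresponding digit of $c_i(x)_t$ with probability $\bar\psi_x(y_{i,j})$, and is $0$ with the remaining probability. The payment is $\rho_i$ if the sign was $+1$ and the digits spell $c_i(x_{vj})_t$, and is zero otherwise.
- **Read.** The state contains a uniform $t\in[m]$. The policy spells a leaf $v$ and plays a sign with mean $(\bar y_L)_t/2$. The payment is this sign times a $\pm1$ coin with mean $\tau\sqrt m\,(u_{x_v})_t$. The coin is part of the next state.
- **Known task.** The payment is a sign action with mean $(L+2)\Pi/\gamma$, where
$$\Pi=-\sum_{i,j}\alpha_ig(\|y_{i,j}\|)+\alpha_{L+1}\sum_{i<L}\langle U_{i+1},\bar y_i\rangle=o(1).$$

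Let $h_i$ be the payment time of a level-$i$ check. Choose

$$\rho_i=2(L+2)\alpha_iK_i\gamma^{-h_i},\qquad \tau=2(L+2)\sqrt m\,\alpha_{L+1}\gamma^{-k-1}.$$

Since $\gamma^{-h_i}=O((qK_1\cdots K_{i-1})^\kappa)$, we have $\rho_i=O(\ell^{-2})\le1$. Also,

$$\tau^2=O(a\ell^8\epsilon T^{2\kappa})=o(1).\tag{C.3}$$

To see the last equality, note that $a=O(\ell^2)$ if $K_1<T$. If $K_1=T$, then (C.1) gives $\tau^2=O(\ell^{2L+15}/q)$.

Let $\operatorname{agr}_i(x,x')$ be the fraction of coordinates in which $c_i(x)$ and $c_i(x')$ agree. It is at most $\ell^{-2}$ for $x\ne x'$. With

$$F_{i,x}(y)=2\sum_{x'}\operatorname{agr}_i(x,x')\psi_{x'}(y)-g(\|y\|),$$

the return is

$$J=\sum_{i=1}^L\alpha_i\sum_{|v|=i-1}\omega_v\sum_jF_{i,x_{vj}}(y_{i,j})+\alpha_{L+1}\Big[\sum_{i<L}\langle U_{i+1},\bar y_i\rangle+\sum_{|v|=L}\omega_v\langle u_{x_v},\bar y_L\rangle\Big].\tag{C.4}$$

The horizon is $H=O(\ell)$, and there are $\operatorname{poly}(1/\epsilon)$ states.

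### C.2 Stationary Points Reveal the Labels

Call a register $y$ *empty* if $\|y\|<1/2$. Call it *solved for $x$* if $\|y\|=1$ and $\langle u_x,y\rangle>0.9$. The function $\phi$ is identically $1$ near an empty register and identically $0$ near a solved one.

**Lemma C.1.** There is an absolute constant $c_0>0$ such that the following hold for $F=F_{i,x}$ and $\|y\|\le1$.

1. If $\nabla F(y)$ is at distance less than $c_0$ from the normal cone of the ball at $y$, then $y$ is empty or solved for $x$.
2. $\|\nabla F(y)+cu_x\|\ge0.3c$ for every $c\ge0$.

*Proof.* Both claims are immediate for $r\le1/4$. Otherwise put $t=\langle u_x,e\rangle$ and $\chi_1(t)=\chi(20t-18)$.

Suppose $\langle u_{x'},e\rangle\le0.9$ for every $x'\ne x$. Then

$$\nabla F=g'(r)(2\chi_1(t)-1)e+\frac{2g(r)}r\chi_1'(t)(u_x-te).$$

The two terms are orthogonal and never vanish together. By compactness in $(r,t)$, the norm is bounded below for $r\in[1/2,1]$. For $t\le0.9$, the radial component is $-g'(r)$, whereas the normal cone points outward. This gives (1).

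If $|t|\le0.95$, the component of $\nabla F+cu_x$ orthogonal to $e$ has norm at least $c\sqrt{1-t^2}\ge0.3c$. If $|t|>0.95$, both radial contributions have the sign of $t$. This gives (2).

Suppose instead that $\langle u_{x'},e\rangle>0.9$ for some $x'\ne x$. Then $|t|\le0.1+\sqrt{0.19}<0.55$. Since $g(r)/r\le g'(r)$, we have $\nabla F=-g'(r)(e+\xi)$ with $\|\xi\|=O(\ell^{-2})$. The radial component is at most $-g'(r)/2$, which gives (1). The distance from $u_x$ to the line spanned by $e+\xi$ is at least $0.8$, which gives (2). ∎

**Lemma C.2.** If the residual of (C.4) is less than $0.3\alpha_{L+1}$, then each $y_{1,j}$ is solved for the label $x_j$.

*Proof.* Suppose that on each level before $i$, all registers are empty or solved and at least one is empty. Let $v$ list the first empty index on each of these levels. Then $\omega_v=1$.

We claim that the partial gradient of (C.4) in $y_{i,j}$ is $\alpha_i\nabla F_{i,x_{vj}}(y_{i,j})+O(\alpha_i/\ell)$. A level $i'>i$ depends on this register only through the probabilities $\omega$, so it contributes $O(\ell\alpha_{i'}K_{i'})=O(\alpha_i/\ell)$. The bracket contributes $O(\ell\alpha_{L+1})$. This proves the claim. The normal cone of the parameter set is a product, so Lemma C.1(1) shows that each $y_{i,j}$ is empty or solved for $x_{vj}$.

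This applies in particular to $i=1$. Suppose that level $1$ has an empty register. Let $i$ be maximal such that each of the levels $1,\dots,i$ has one. By induction, all registers on these levels are empty or solved. Let $v=(j_1,\dots,j_i)$ list their first empty indices.

If $i<L$, all registers on level $i+1$ are solved for the children of $v$, so $U_{i+1}=u_{x_v}$. If $i=L$, the last sum in (C.4) supplies the same vector. The weights on levels at most $i$ are locally constant, and $U_i$ vanishes locally. The partial gradient in $y_{i,j_i}$ is therefore exactly

$$\alpha_i\nabla F_{i,x_v}(y_{i,j_i})+\alpha_{L+1}u_{x_v}.$$

By Lemma C.1(2), its norm is at least $0.3\alpha_{L+1}$. This register is interior to its ball, which contradicts the bound on the residual. ∎

### C.3 Proof of Theorem 4.6

*Step 1: bounding the score and Hessian.* All action probabilities have first and second derivatives $O(1)$, but some probabilities vanish. Replace $\pi$ by $\pi'=(1-1/H)\pi+\mathrm{unif}/H$. Also modify the environment: at each step, with probability $1/(H+1)$, it executes a uniform action instead of the chosen one and flips a sign stored in the state.

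The law of the executed action, weighted by this sign change, is

$$\frac H{H+1}\pi'-\frac1{H+1}\mathrm{unif}=c_H\pi,\qquad c_H=\frac{H-1}{H+1}.$$

Multiply the payment at time $h$ by the stored sign and by $c_H^{H-h}$. The new return is exactly $c_H^HJ$, and $c_H^H\ge1/9$.

All action probabilities are now at least $1/(AH)$. Use the parameter $\theta=\ell^2y$. The score is then $O(\ell^{-1})$, and the Hessian of the log-policy is $O(\ell^{-2})$. Differentiating (2.1) twice shows that the Hessian of the return is also $O(\ell^{-2})$. All three are at most $1$.

*Step 2: decoding.* With probability at least $3/4$, the output $\theta$ satisfies $\|\mathcal G_\eta(\theta)\|\le2\sqrt\epsilon$. Put $\theta^+=\theta+\eta\mathcal G_\eta(\theta)$. The gradient of the return at $\theta$, minus $\mathcal G_\eta(\theta)$, lies in $N_\Theta(\theta^+)$. Hence $\operatorname{res}(\theta^+)\le4\sqrt\epsilon$.

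In the units of (C.4), this residual is at most $36\ell^2\sqrt\epsilon<0.3\alpha_{L+1}$, so Lemma C.2 applies to $\theta^+$. A solved register has inner product above $0.9$ with its own codeword and below $0.55$ with every other. Since $\|\theta-\theta^+\|\le2\sqrt\epsilon$, nearest-codeword decoding of $\theta$ recovers all $K_1$ top-level labels.

*Step 3: the information in reads.* Suppose the algorithm uses at most $n$ trajectories. Below each top-level node, select the leaf with the smallest expected number of reads, where the expectation includes the random labels. The selected leaves receive at most $nK_1/T$ reads in total in expectation.

Stop the algorithm and declare failure before this number would exceed $n_0=4nK_1/T$. By Markov's inequality, it still recovers the top-level labels with probability at least $1/2$. Reveal all unselected leaves to the decoder. Recovering the top-level labels is then equivalent to recovering the selected leaves.

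Let $\Pr_0$ be the law of the experiment in which reads of selected leaves return fair coins. The likelihood ratio of the true experiment has second moment at most $(1+\tau^2)^{n_0}$ under $\Pr_0$. Cauchy–Schwarz gives

$$\Pr\nolimits_0(\text{success})\ge\tfrac14e^{-\tau^2n_0}.\tag{C.5}$$

*Step 4: the information in checks.* Under $\Pr_0$, fix the unselected leaves and all random seeds. By linearity of the codes, each check either has a known outcome or asks whether one symbol $c_i(x)_t$ of a selected label $x$ equals a known value.

Mark a trajectory if it gives the first positive answer for that symbol and fewer than $a$ symbols of that label have been found before. Any $a$ symbols determine the label. Thus there are at most $aK_1$ marks. Their times determine the entire run, since an unmarked answer is either negative or implied by earlier answers.

There are at most $\binom{n+aK_1}{aK_1}$ sets of marked times, so

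$$\Pr\nolimits_0(\text{success})\le\binom{n+aK_1}{aK_1}|\mathbb X|^{-K_1}\le\Big(\frac{2eq_0}{q}\Big(1+\frac n{aK_1}\Big)\Big)^{aK_1}.$$

We have $q\ge4e^3q_0$. If also $n\le aK_1q/(4e^3q_0)$, the right side is at most $e^{-2aK_1}$. Then (C.5) forces $\tau^2n_0\ge aK_1$. In either case,

$$n\ge\min\Big\{\frac{aK_1q}{4e^3q_0},\ \frac{aT}{4\tau^2}\Big\}=\Omega\big(qd_0\,\ell^{-2L-13}\big),$$

by (C.1) and (C.3). Finally, $qd_0\ge N^\beta d_0^{1-\beta}\ge\mathcal T(d,\epsilon)\,\ell^{-3L-20}$, which proves the theorem. ∎
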